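\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\mathbf d}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\MD}{\mathcal M^{\Delta}}
\newcommand{\AD}{\mathcal A^{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\emph{#1}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

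\title{Hybrid Systems with Memory:\\ A Short Proof of Basic Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hybrid system with memory flows and jumps according to rules that depend on its recent past. Under regularity and viability conditions, the basic existence theorem of Liu and Teel provides solutions from Lipschitz initial histories and lists the ways in which a maximal solution can end. In this paper, we give a short, self-contained proof. The flow inclusion is replaced by scalar monotonicity tests on a compact set of paths. An extremal argument gives a path that passes finitely many tests, compactness gives one that passes them all, and such a path is a solution. Local existence follows under the original hypotheses for every Lipschitz history whose truncation to the memory window lies in the flow or jump set. The complete statement follows under two conditions that the original argument uses tacitly: truncation keeps Lipschitz histories in the union of these two sets, and the flow map is bounded on uniformly bounded subsets of the flow set. Examples show that the statement is false if either condition is omitted.
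\end{abstract}

\noindent\textbf{Key words.} Hybrid systems, time delay, functional inclusions, viability, basic existence.

\smallskip
\noindent\textbf{AMS subject classifications.} 34K34, 34K09, 34A38

\section{Introduction}

In a hybrid system with memory, a segment of the past determines whether the state may flow or jump, and how. Feedback loops that combine resets with communication delays are typical examples. Liu and Teel \cite{LT} extended the theory of hybrid inclusions \cite{GST} to such systems by comparing histories through their graphs. Their framework has since been used for stability analysis (see, e.g., \cite{LT16,WLR}).

The framework rests on a basic existence theorem \cite[Theorem 2]{LT}, a hybrid counterpart of Haddad's viability theorems for inclusions with memory \cite{H81,H84} (see also \cite[Chapter 12]{Aubin}). The only proof of it that we know is the original one. That proof covers a compact set of histories by finitely many neighborhoods and glues together tangent steps taken at their centers. The pieces do not match, so the accumulated error has to be estimated and converted between several notions of distance. A limit is then identified by weak convergence and Mazur's theorem. Another standard route to viability theorems constructs maximal $\eps$-approximate solutions by an ordering principle and ends with a similar convergence argument (see, e.g., \cite{CNV}).

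The main contribution of this paper is a proof that needs no accumulated error estimates, no ordering principle, and no convergence theorem for inclusions. We express the inclusion and the constraint together by requiring certain scalar functions to be nonincreasing along a path. Each requirement is closed under uniform convergence, so it is enough to satisfy finitely many at a time, and for this a single tangent step suffices. The tools are the Arzel\`a--Ascoli theorem, separation of a point from a compact convex set in $\R^n$, and almost everywhere differentiability of Lipschitz functions. No result of \cite{LT} is used.

The statement itself needs some care, because \cite[Theorem 2]{LT} is false when read literally. A stored history can be longer than the window that a solution sees, and local boundedness in the graphical topology does not bound the velocity of a bounded solution. We prove the complete statement under two conditions, (R1) and (R2) below, that settle these points, and we show that neither can be dropped. Local existence from Lipschitz windows needs neither of them. The well-posedness and robustness results of \cite{LT} are not treated here.

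Several ingredients are borrowed. Contradicting maximality by one more tangent step is the usual device of viability theory \cite{CNV}, and selecting a last admissible time by compactness is familiar from the theory of minimax solutions \cite{Sub}. Our tests are a deterministic analogue of the submartingale problem of Stroock and Varadhan \cite{SV}. The classification of maximal solutions follows the pattern of \cite[Proposition 2.10]{GST}, as it does in \cite{LT}. What we have not seen elsewhere is the use of such tests, with the finite intersection property, to prove a viability theorem.

Section \ref{sec:pre} fixes the setting and the assumptions. The theorem is stated and proved in Section \ref{sec:exist}, and the two counterexamples are given in Section \ref{sec:ex}. An elementary estimate on sliding windows is proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation:} $|\cdot|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, $\B$ is the closed unit ball of $\R^n$, and $\|\cdot\|$ is the supremum norm. The memory size $\Delta\in[0,\infty)$ is fixed. Items in \cite{LT} are numbered as in its arXiv version.

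\subsection{Hybrid systems with memory}

We recall the setting of \cite{LT}.

\begin{defn}
A \emph{hybrid arc} is a map $x:\dom x\to\R^n$ whose domain contains $(0,0)$ and has the form $\bigcup_j E^j\times\{j\}$. Here $j$ runs over consecutive integers, the $E^j$ are nonempty intervals with $\max E^j=\min E^{j+1}$, and each $x(\cdot,j)$ is locally absolutely continuous. The arc is \emph{$\lambda$-Lipschitz} if each $x(\cdot,j)$ is. We write
\[
\dom_{\ge0}x:=\dom x\cap(\R_{\ge0}\times\Z_{\ge0}),\qquad I^j:=\{t:(t,j)\in\dom_{\ge0}x\}.
\]
The set $\MD$ consists of the hybrid arcs with compact domain in $\R_{\le0}\times\Z_{\le0}$ on which the minimum of $t+j$ lies in $[-\Delta-1,-\Delta]$.
\end{defn}

Call $t+j$ the \emph{level} of $(t,j)\in\dom x$. Distinct points have distinct levels. The set $L$ of all levels is an interval from which an open \emph{gap} of length one has been removed for each jump. All arcs below have a level that is at most $-\Delta$.

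\begin{defn}
For $0\le\ell\in L$, let $c(\ell):=\max\{m\in L:m\le\ell-\Delta\}$. The \emph{window} $\AD_{[t,j]}x\in\MD$ at $(t,j)\in\dom_{\ge0}x$ is the part of $x$ with levels in $[c(t+j),t+j]$, translated so that $(t,j)$ moves to $(0,0)$. The \emph{truncation} of $\phi\in\MD$ is $\widehat\phi:=\AD_{[0,0]}\phi$.
\end{defn}

This is the operator of \cite[(2.1)--(2.3)]{LT}. Since $c$ is nondecreasing, deleting the part of $x$ that precedes a window changes neither that window nor any later one. We use this fact without comment. In particular, every window is its own truncation.

\begin{defn}
A \emph{hybrid system with memory} $(\C,\F,\D,\G)$ consists of sets $\C,\D\subseteq\MD$ and set-valued maps $\F,\G:\MD\rightrightarrows\R^n$. A \emph{solution} is a hybrid arc $x$ with $\AD_{[0,0]}x\in\C\cup\D$ such that, for every $j\ge0$,
\begin{enumerate}
\item[(S1)] $\AD_{[t,j]}x\in\C$ and $\dot x(t,j)\in\F(\AD_{[t,j]}x)$ for almost all $t\in I^j$;
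\item[(S2)] $\AD_{[t,j]}x\in\D$ and $x(t,j+1)\in\G(\AD_{[t,j]}x)$ if $t\in I^j\cap I^{j+1}$.
\end{enumerate}
It is a solution \emph{from} $\phi$ if $\AD_{[0,0]}x=\widehat\phi$. It is \emph{nontrivial} if $\dom_{\ge0}x\ne\{(0,0)\}$, \emph{complete} if $\dom_{\ge0}x$ is unbounded, and \emph{maximal} if no solution properly extends it forward.
\end{defn}

Let $\phi_g^+$ be the window at $(0,1)$ of the arc obtained from $\phi$ by a jump to $g$, and let $\G^+(\D):=\{\phi_g^+:\phi\in\D,\ g\in\G(\phi)\}$. (The passage to the window is left implicit in \cite[Section 2.1]{LT}. Without it, $\phi_g^+$ need not lie in $\MD$.)

\subsection{The space $(\MD,\dd)$}

The graphical distance on $\MD$ is
\[
\dd(\phi,\psi):=\int_0^\infty\max_{|z|\le\rho}\big|\dist(z,\gph\phi)-\dist(z,\gph\psi)\big|\,e^{-\rho}\,d\rho,
\]
where graphs are subsets of $\R^{n+2}$. It is a metric, and convergence in it is set convergence of graphs \cite[Theorem 4.42]{RW}. The formula shows that $\dd(\phi,\psi)$ is at most the Hausdorff distance between the graphs. In particular, $\dd(\phi,\psi)\le\|\phi-\psi\|$ when the domains agree.

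Let $\MD_b:=\{\phi\in\MD:\|\phi\|\le b\}$, and let $\MD_{b,\lambda}$ be the set of $\lambda$-Lipschitz arcs in $\MD_b$. Every Lipschitz arc in $\MD$ belongs to some $\MD_{b,\lambda}$.

During a flow, the window moves continuously except when an old jump drops out of it. Call $\ell\in\R$ \emph{critical} for $x$ if $\ell-\Delta$ is the upper endpoint of a gap. A bounded interval contains only finitely many critical numbers.

\begin{lem}\label{lem:window}
Let $x$ be a $\lambda$-Lipschitz hybrid arc and let $t'\in I^j$, $t'>\min I^j$. There is $\psi\in\MD$ with $\widehat\psi=\AD_{[t',j]}x$ such that
\[
\dd(\AD_{[t,j]}x,\psi)\le(\lambda+2)(t'-t)
\]
whenever $t\in I^j$, $0<t'-t<1$, and no critical number lies strictly between $t+j$ and $t'+j$. If $t'+j$ is not critical, then $\psi=\AD_{[t',j]}x$.
\end{lem}

The proof is in Appendix \ref{app}.

\subsection{Regularity assumptions on hybrid data}

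The following assumption and definition are those of \cite[Section 2.5]{LT}.

\begin{assum}\label{as}
For all $b,\lambda\ge0$:
\begin{enumerate}
\item[(A1)] The sets $\C\cap\MD_{b,\lambda}$ and $\D\cap\MD_{b,\lambda}$ are closed in $\MD$.
\item[(A2)] The restriction of $\F$ to $\C\cap\MD_{b,\lambda}$ has closed graph and nonempty convex values. Its restriction to $\C\cap\MD_b$ is bounded near each point of that set.
\item[(A3)] The restriction of $\G$ to $\D\cap\MD_{b,\lambda}$ has closed graph and nonempty values. Its restriction to $\D\cap\MD_b$ is bounded near each point of that set.
\end{enumerate}
\end{assum}

\begin{defn}\label{def:tangent}
For $\psi\in\C$, a vector $v$ belongs to $\T_\C(\psi)$ if for every $\eps>0$ there are $h\in(0,\eps]$ and $w\in v+\eps\B$ with the following property: when $\psi$ is continued by $(t,0)\mapsto\psi(0,0)+tw$, $0\le t\le h$, the window at $(h,0)$ lies in $\C$.
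\end{defn}

The two conditions mentioned in the introduction are as follows. They are assumed only where this is stated.
\begin{enumerate}
\item[(R1)] If $\phi\in\C\cup\D$ is Lipschitz, then $\widehat\phi\in\C\cup\D$.
\item[(R2)] The set $\F(\C\cap\MD_b)$ is bounded for every $b\ge0$.
\end{enumerate}

\begin{rem}
Condition (R1) is implied by the conclusion of \cite[Theorem 2]{LT}. That theorem asserts a solution from every Lipschitz $\phi\in\C\cup\D$, and the initial window of a solution lies in $\C\cup\D$ by definition. Condition (R2) reads the local boundedness in (A2) as boundedness on bounded sets. The proof in \cite{LT} relies on a bound of this kind when it continues a bounded solution past a finite time.
\end{rem}

\section{Basic existence}\label{sec:exist}

Call a solution $x$ \emph{irregular} if $\dom_{\ge0}x$ is bounded, $x$ is bounded on it, and $\dot x$ is not essentially bounded on it. The windows of such a solution all lie in one set $\MD_b$. By (S1), therefore, \emph{no solution is irregular under} (R2). Hence, under (R1) and (R2), the next theorem gives every assertion of \cite[Theorem 2]{LT}.

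\begin{thm}\label{thm:main}
Let $(\C,\F,\D,\G)$ satisfy Assumption \ref{as} and
\begin{equation}\label{eq:VC}
\F(\psi)\cap\T_\C(\psi)\ne\emptyset\qquad\text{for all }\psi\in\C\setminus\D.
\end{equation}
Let $\phi\in\MD$ be Lipschitz with $\widehat\phi\in\C\cup\D$; under {\rm(R1)}, this includes every Lipschitz $\phi\in\C\cup\D$. Then there is a nontrivial solution from $\phi$.

Let $x$ be a maximal solution from $\phi$. Assume {\rm(R2)}, or merely that $x$ is not irregular. With $T$ and $J$ the suprema of $t$ and $j$ over $\dom x$, exactly one of the following holds:
\begin{enumerate}
\item[\rm(a)] $x$ is complete;
\item[\rm(b)] $\dom_{\ge0}x$ is bounded, $I^J$ has nonempty interior, and $\limsup_{t\to T^-}|x(t,J)|=\infty$;
\item[\rm(c)] $(T,J)\in\dom x$ and $\AD_{[T,J]}x\notin\C\cup\D$.
\end{enumerate}
If, in addition, {\rm(R1)} holds and $\G^+(\D)\subseteq\C\cup\D$, then {\rm(c)} is impossible.
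\end{thm}

\begin{proof}
\textbf{\emph{(Local existence)}} We may assume that $\phi=\widehat\phi$. If $\phi\in\D$, then $\G(\phi)\ne\emptyset$ by (A3), and one jump gives a nontrivial solution. So let $\phi\in\C\setminus\D$, and put $b:=\|\phi\|+1$. By (A2), there are $r>0$ and $\lambda\ge1$ such that $\phi$ is $\lambda$-Lipschitz and
\[
\F(\psi)\subseteq(\lambda-1)\B\qquad\text{for all }\psi\in\C\cap\MD_b\text{ with }\dd(\psi,\phi)\le r.
\]
By (A1), we can decrease $r$ so that no arc of $\D\cap\MD_{b,\lambda}$ is within distance $r$ of $\phi$. Choose $a>0$ such that $(\lambda+2)a\le\min\{1,r\}$ and no number in $(0,a]$ is critical for $\phi$.

Let $X$ be the set of $\lambda$-Lipschitz paths $u:[0,a]\to\R^n$ with $u(0)=\phi(0,0)$. By the Arzel\`a--Ascoli theorem, $X$ is compact in the supremum norm. For $u\in X$, let $u_t\in\MD_{b,\lambda}$ be the window at $(t,0)$ of the arc $\phi$ continued by $u$. This arc has the same gaps as $\phi$, so Lemma \ref{lem:window} gives
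\begin{equation}\label{eq:cont}
\dd(u_t,y_s)\le(\lambda+2)|t-s|+\|u-y\|,\qquad u,y\in X,\quad s,t\in[0,a].
\end{equation}
Thus $Z:=\{u_t:u\in X,\ t\in[0,a]\}$ is compact. It lies within distance $r$ of $u_0=\phi$, so it does not meet $\D$. By (A1) and (A2), the set $Z\cap\C$ is closed, and
\[
\Gamma:=\{(\psi,v):\psi\in Z\cap\C,\ v\in\F(\psi)\}
\]
is a compact subset of $Z\times(\lambda-1)\B$. We need a path $u\in X$ with $(u_t,\dot u(t))\in\Gamma$ for almost all $t$.

A \emph{test} is a pair $(p,f)$, with $p\in\R^n$ and $f:Z\to\R$ continuous, such that
\[
\ip{p}{v}<f(\psi)\qquad\text{for all }(\psi,v)\in\Gamma.
\]
A path $u\in X$ \emph{passes} this test on $[0,\tau]$ if
\[
V_{p,f}(t,u):=\ip{p}{u(t)}-\int_0^tf(u_s)\,ds
\]
is nonincreasing in $t\in[0,\tau]$. The pairs $(\tau,u)$ with this property form a closed subset of $[0,a]\times X$. Indeed, $V_{p,f}$ is continuous by \eqref{eq:cont}, and the property says that $V_{p,f}(\alpha\tau,u)\ge V_{p,f}(\beta\tau,u)$ for all $0\le\alpha\le\beta\le1$.

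\step{Claim A:} Some $u\in X$ passes every test on $[0,a]$.

\step{Proof of Claim A:} Each test defines a closed subset of the compact space $X$. By the finite intersection property, it suffices to treat finitely many tests. Consider the pairs $(\tau,u)$ such that $u_\tau\in\C$ and $u$ passes these tests on $[0,\tau]$. They form a compact set containing $\{0\}\times X$. Take such a pair with $\tau$ largest, and suppose that $\tau<a$.

Since $u_\tau\in\C\setminus\D$, \eqref{eq:VC} provides $v\in\T_\C(u_\tau)$ with $(u_\tau,v)\in\Gamma$. The finitely many test inequalities are strict at $(u_\tau,v)$. Hence there is $\eps\in(0,a-\tau]$ such that each of our tests satisfies
\begin{equation}\label{eq:slack}
\ip{p}{w}<f(\psi)\qquad\text{if }|w-v|\le\eps,\ \psi\in Z,\text{ and }\dd(\psi,u_\tau)\le(\lambda+2)\eps.
\end{equation}
Take $h$ and $w$ from Definition \ref{def:tangent} for this $\eps$, and put
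\[
y(t):=u(t)\ \text{ on }[0,\tau],\qquad y(t):=u(\tau)+(t-\tau)w\ \text{ on }[\tau,a].
\]
Then $y\in X$, because $|w|\le\lambda-1+\eps\le\lambda$. Also $y_t=u_t$ for $t\le\tau$, and $y_{\tau+h}\in\C$. On $(\tau,\tau+h)$, the derivative of $V_{p,f}(\cdot,y)$ is $\ip{p}{w}-f(y_t)$, which is negative by \eqref{eq:cont} and \eqref{eq:slack}. So $y$ passes our tests on $[0,\tau+h]$, contrary to the choice of $\tau$. $\blacksquare$

\step{Claim B:} If $u$ passes every test on $[0,a]$ and is differentiable at $t\in(0,a)$, then $(u_t,\dot u(t))\in\Gamma$.

\step{Proof of Claim B:} The set $Q:=\{v:(u_t,v)\in\Gamma\}$ is compact, and it is convex by (A2). If $\dot u(t)\notin Q$, there are $p\in\R^n$ and $\gamma\in\R$ such that $\ip{p}{\dot u(t)}>\gamma$ and $\ip{p}{v}<\gamma$ for all $v\in Q$. (If $Q$ is empty, take $p=0$ and $\gamma=-1$.) Put $f_N(\psi):=\gamma+N\dd(\psi,u_t)$. The sets
\[
\{(\psi,v)\in\Gamma:\ip{p}{v}<f_N(\psi)\},\qquad N=1,2,\dots,
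\]
are open in $\Gamma$, increase with $N$, and cover $\Gamma$. By compactness, one of them equals $\Gamma$, so that $(p,f_N)$ is a test. Differentiating $V_{p,f_N}(\cdot,u)$ at $t$ gives $\ip{p}{\dot u(t)}\le f_N(u_t)=\gamma$, a contradiction. $\blacksquare$

\medskip
The path $u$ of Claim A is Lipschitz, hence differentiable almost everywhere. By Claim B, the arc $\phi$ continued by $u$ is a nontrivial solution.

\step{Verifying (a)--(c):} The cases exclude one another, since $\dom_{\ge0}x$ is bounded in (b) and (c), and (b) forces $(T,J)\notin\dom x$. Suppose that (a) and (b) both fail, and delete the part of $x$ that precedes its initial window. Then $x$ has finitely many flow intervals, all bounded, and all but possibly the last compact. As (b) fails, $x$ is bounded. As $x$ is not irregular and $\phi$ is Lipschitz, $x$ is Lipschitz.

If $(T,J)\notin\dom x$, adding the value $\lim_{t\to T^-}x(t,J)$ at $(T,J)$ would give a longer solution. So $(T,J)\in\dom x$. If the Lipschitz window $\AD_{[T,J]}x$ were in $\C\cup\D$, we could append to $x$ a nontrivial solution from that window. Therefore (c) holds.

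\step{Excluding (c):} Assume (R1) and $\G^+(\D)\subseteq\C\cup\D$, and suppose that (c) holds. As just shown, we may take $x$ to be bounded and Lipschitz. If $I^J=\{T\}$, then either $(T,J)=(0,0)$ or, by (S2), $\AD_{[T,J]}x\in\G^+(\D)$. Both contradict (c). Otherwise, (S1) gives times $t_i<T$ with $t_i\to T$ and $\AD_{[t_i,J]}x\in\C$. By Lemma \ref{lem:window}, these windows converge to some $\psi\in\MD$ with $\widehat\psi=\AD_{[T,J]}x$. They have a common bound and a common Lipschitz constant, so (A1) shows that $\psi$ is a Lipschitz arc in $\C$. Now (R1) gives $\widehat\psi\in\C\cup\D$, which again contradicts (c).
\end{proof}

\begin{rem}
The two claims above replace Claims A--E of \cite{LT}, the two families of approximate arcs constructed there, and the weak convergence argument. The tangent step is taken at the actual window $u_\tau$, so there is no mismatch to estimate. Compactness of $\MD_{b,\lambda}$ is not needed, because $Z$ is a continuous image of $[0,a]\times X$. The constraint $u_t\in\C$ needs no separate argument either, as it is the case $Q=\emptyset$ of Claim B.
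\end{rem}

\section{The roles of (R1) and (R2)}\label{sec:ex}

Both systems below satisfy Assumption \ref{as}, the viability condition \eqref{eq:VC}, and $\G^+(\D)\subseteq\C\cup\D$. Read literally, \cite[Theorem 2]{LT} would then say that every maximal solution from a Lipschitz history satisfies (a) or (b). In each example, this fails.

\begin{ex}[(R2) holds, (R1) fails]
Let $n=\Delta=1$. For $0\le t\le1$, let $\psi_t$ be the zero arc on $\{(-t,-1)\}\cup([-t,0]\times\{0\})$. Put
\[
\C:=\{\psi_t:0\le t\le1\},\qquad\D:=\{\psi_1\},\qquad\F\equiv\G\equiv\{0\}.
\]
Both sets are compact, so Assumption \ref{as} and (R2) hold. Flowing from $\psi_t$ with zero velocity for a time $h<1-t$ produces the window $\psi_{t+h}$, which gives \eqref{eq:VC}. Moreover, $\G^+(\D)=\{\psi_0\}\subseteq\C$.

The truncation $\widehat\psi_1$ is the zero arc on $[-1,0]\times\{0\}$. It contains no jump, so it is not in $\C\cup\D$. Thus there is no solution from $\psi_1\in\C\cup\D$. Furthermore, the solution that flows from $\psi_0$ until time $1$ ends with the window $\widehat\psi_1$. It cannot jump, and it cannot flow on, because later windows would contain no jump. It is therefore maximal and satisfies (c).
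\end{ex}

A discontinuous input can stop a hybrid solution in a similar way \cite[Remark 4.1]{HPBSS}. The next example adapts the classical phenomenon of bounded noncontinuable solutions of delay equations (see \cite{Yorke}).

\begin{ex}[(R1) holds, (R2) fails]
Let $n=2$ and $\Delta=1$. Let $z:[-1,1)\to[0,1]$ vanish on $[-1,0]$, take the values $0,1,0,1,\dots$ at the points $1-1/i$, $i=1,2,\dots$, and be affine between these points. Put $x(t,0):=(t,z(t))$ and $\xi_t:=\AD_{[t,0]}x$. The map $t\mapsto\xi_t$ is continuous on $[0,1)$. It has a continuous inverse, since $\gph\xi_t$ lies in the hyperplane $\{(s,k,y):y_1-s=t\}$.

Let $\C:=\{\xi_t:0\le t<1\}$ and $\D:=\emptyset$, and let $\F(\xi_t)$ be the segment joining the left and right derivatives of $x(\cdot,0)$ at $t$. Then (A2), (A3), and (R1) hold. The slopes of $z$ are unbounded near $1$, so $\{t:\xi_t\in\MD_{b,\lambda}\}$ is a compact subset of $[0,1)$, which gives (A1). The right derivative lies in $\T_\C(\xi_t)$, which gives \eqref{eq:VC}. The arc $x$ is a bounded solution from the Lipschitz history $\xi_0$, and it is not complete. It is maximal because $z$ has no limit at $1$.
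\end{ex}

\section{Conclusions}

We have proved basic existence for hybrid systems with memory by writing the flow conditions as closed scalar tests and satisfying finitely many of them at a time. Under Assumption \ref{as} and the viability condition, this gives a nontrivial solution from every Lipschitz window in $\C\cup\D$. With (R1) and (R2), neither of which can be omitted, it gives the whole existence theorem of Liu and Teel. The graphical topology enters the construction of a flow only through the continuity estimate \eqref{eq:cont}.

\begin{thebibliography}{99}

\bibitem{Aubin} J.-P. Aubin, \emph{Viability Theory}, Birkh\"auser, Boston, 1991.

\bibitem{CNV} O. C\^arj\u a, M. Necula, and I. I. Vrabie, \emph{Viability, Invariance and Applications}, North-Holland Math. Stud. 207, Elsevier, Amsterdam, 2007.

\bibitem{GST} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}, Princeton University Press, Princeton, 2012.

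\bibitem{H81} G. Haddad, \emph{Monotone trajectories of differential inclusions and functional differential inclusions with memory}, Israel J. Math., 39 (1981), pp.~83--100.

\bibitem{H84} G. Haddad, \emph{Functional viability theorems for differential inclusions with memory}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 1 (1984), pp.~179--204.

\bibitem{HPBSS} W. P. M. H. Heemels, R. Postoyan, P. Bernard, K. J. A. Scheres, and R. G. Sanfelice, \emph{Solution concepts and existence results for hybrid systems with continuous-time inputs}, arXiv:2601.11205, 2026.

\bibitem{LT16} J. Liu and A. R. Teel, \emph{Lyapunov-based sufficient conditions for stability of hybrid systems with memory}, IEEE Trans. Automat. Control, 61 (2016), pp.~1057--1062.

\bibitem{LT} J. Liu and A. R. Teel, \emph{Hybrid systems with memory: Existence and well-posedness of generalized solutions}, SIAM J. Control Optim., 56 (2018), pp.~1011--1037; arXiv:1507.06210.

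\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Diffusion processes with boundary conditions}, Comm. Pure Appl. Math., 24 (1971), pp.~147--225.

\bibitem{Sub} A. I. Subbotin, \emph{Generalized Solutions of First-Order PDEs: The Dynamical Optimization Perspective}, Birkh\"auser, Boston, 1995.

\bibitem{WLR} W. Wang, N. Li, and W. Ren, \emph{A characterization of integral input-to-state stability for hybrid systems with memory}, arXiv:2604.21542, 2026.

\bibitem{Yorke} J. A. Yorke, \emph{Noncontinuable solutions of differential-delay equations}, Proc. Amer. Math. Soc., 21 (1969), pp.~648--652.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:window}}\label{app}

Put $\ell':=t'+j$. We have $c(\ell)=\ell-\Delta$ unless $\ell-\Delta$ lies in a gap, in which case $c(\ell)$ is the lower endpoint of that gap. So the left limit $c^-$ of $c$ at $\ell'$ equals $\ell'-\Delta-1$ if $\ell'$ is critical, and equals $c(\ell')$ otherwise. In both cases, $c^-\in L$ and $\ell'-\Delta-1\le c^-\le c(\ell')$. Let $\psi$ be the part of $x$ with levels in $[c^-,\ell']$, translated so that $(t',j)$ moves to $(0,0)$. Then $\psi\in\MD$ and $\widehat\psi=\AD_{[t',j]}x$, and $\psi=\widehat\psi$ if $\ell'$ is not critical.

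Let $t$ be as in the lemma, and put $\ell:=t+j$ and $\delta:=t'-t$. No number strictly between $\ell$ and $\ell'$ is critical, so $0\le c^--c(\ell)\le\delta$. The intervals $[c(\ell),\ell]$ and $[c^-,\ell']$ have their endpoints in $L$, and corresponding endpoints differ by at most $\delta$. Hence each level in one interval is within $\delta$ of a level in the other, namely itself or an endpoint. Since $\delta<1$, no gap separates these two levels, so the corresponding points of $\gph x$ are at most $(1+\lambda)\delta$ apart. The two translations differ by $\delta$. The graphs of $\AD_{[t,j]}x$ and $\psi$ are therefore within Hausdorff distance $(\lambda+2)\delta$, and the same bound holds for $\dd$. \qed

\end{document}
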